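# MULTI-STEP FORGETTING FROM ONE LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent memory that contracts and receives Gaussian noise loses information about its past at a geometric rate. This is the main theorem of *Action-free Causal State Inference for Reinforcement Learning* (Anonymous, 2026, Theorem 1). Its proof uses the convexity of relative entropy twice, once to compare two histories and once to pass to mutual information. We obtain both bounds from a single application of $\log z\le z-1$ to one likelihood ratio. The resulting estimate has a remainder that is linear in the density of the state, so it vanishes for two histories and averages to zero for mutual information. The proof starts from the definitions and keeps the hypotheses and constants of the theorem.

## 1 INTRODUCTION

Two copies of a recurrent memory that read the same words may approach each other and still be perfectly distinguishable. Noise changes this, because nearby states then have similar distributions. Anonymous (2026) makes the effect quantitative in a *multi-step forgetting* theorem, which explains how noise removes redundant history from a learned state.

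The substance of the theorem is the passage from distance to information. Existing proofs make that passage through general theorems about relative entropy, either joint convexity for continuous mixtures (Altschuler & Chewi, 2023; Anonymous, 2026) or the chain rule (Bobkov et al., 2014). Mutual information then takes a second convexity argument or a coupling with the unconditioned process (Appendix A).

We measure the state against a third density that is left free. One elementary estimate then holds for every choice of this density, and the two bounds are two such choices.

- **One inequality for both bounds.** We prove the full theorem without invoking convexity of relative entropy, the chain rule, data processing or a variational formula (Lemma 1 and Theorem 1).
- **A smaller constant.** The same estimate replaces the diameter by a variance, which halves the information bound for an update with bounded range (Corollary 1).

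## 2 Formulation and Theory of Forgetting

The memory lies in $\mathbb R^d$ and reads words $w_k$ through a measurable update $f$,

$$h_k=\mu_k+\varepsilon_k,\qquad \mu_k=f(h_{k-1},w_k),$$

where the $\varepsilon_k\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are independent of each other, of the initial state and of the environment. We fix $s<t$ and condition throughout on a value $w$ of the words $w_{s+1:t}$. Averaging over $w$ turns our information bounds into bounds on $I(X;h_t\mid w_{s+1:t})$. Logarithms are natural.

A *run* is this recursion on the words $w$, started from a random $h_s$ independent of $\varepsilon_{s+1:t}$. Conditioning on a history $H$ up to step $s$, or on a value $x$ of a variable $X$ fixed before step $s$, affects the recursion only through the law of $h_s$, so each defines a run. Two runs are *coupled* when they share $\varepsilon_{s+1:t}$ and their pair of starting states $(h_s,h'_s)$ is independent of that noise. The joint law of the pair is otherwise arbitrary.

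For each pair of values $x,x'$ of $X$, fix any coupling of their runs and write $\mathbb E_{x,x'}$ for its expectation. Let $\mathrm{diam}$ be any constant with $\mathbb E_{x,x'}\|h_s-h'_s\|^2\le\mathrm{diam}^2$ for all pairs. This includes the pointwise bound $\|h_s-h'_s\|\le\mathrm{diam}$ used by Anonymous (2026). When the runs also share $\varepsilon_s$, the diameter of the range of $f$ qualifies.

**Information through a free density.** Only the last noise term is needed to turn distance into information.

**Lemma 1 (Three densities).** *Let the pair $(\mu,\mu')$ be independent of $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and let $p$ and $p'$ be the densities of $\mu+\varepsilon$ and $\mu'+\varepsilon$. For every positive probability density $q$,*

$$\mathrm{KL}(p\,\|\,q)\;\le\;\frac{\mathbb E\|\mu-\mu'\|^2}{2\sigma^2}+\left(\int\frac{p\,p'}{q}-1\right).\tag{1}$$

The remainder in parentheses is zero when $q=p'$. It is also zero on average when $p$ is random with mean $q$ and $p'$ is fixed. These two cancellations give the two bounds in part (i) below.

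**Theorem 1 (Multi-step forgetting, Anonymous 2026).** *Couple the runs of two histories $H$ and $H'$, and let $X$ be fixed before step $s$.*

(i) *For arbitrary $f$ and every $t>s$,*

$$\mathrm{KL}\big(P(h_t\mid H,w)\,\big\|\,P(h_t\mid H',w)\big)\le\frac{\mathbb E\|\mu_t-\mu'_t\|^2}{2\sigma^2},\tag{2}$$

$$I(X;h_t\mid w)\le\sup_{x,x'}\frac{\mathbb E_{x,x'}\|\mu_t-\mu'_t\|^2}{2\sigma^2}.\tag{3}$$

(ii) *Assume that every composition of $K$ consecutive maps $h\mapsto f(h,w_k)+c_k$, whatever the words and the offsets $c_k$, is $\rho_K$-Lipschitz with $\rho_K<1$. Then at $t=s+mK$, for every integer $m\ge1$,*

$$\mathbb E\|\mu_t-\mu'_t\|^2\le\rho_K^{2m}\,\mathbb E\|h_s-h'_s\|^2,\qquad I(X;h_t\mid w)\le\frac{\rho_K^{2m}\,\mathrm{diam}^2}{2\sigma^2}.\tag{4}$$

**Choosing the reference run.** The proof of (3) compares every value of $X$ with one reference run. That run need not belong to any value of $X$, so it can start from the centre of the states.

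**Corollary 1 (Variance in place of diameter).** *In part (ii), let $s\ge1$ and let $f$ take values in a set of diameter $D$. Then*

$$I(X;h_t\mid w)\le\frac{\rho_K^{2m}\,\mathbb E\|\mu_s-\mathbb E\mu_s\|^2}{2\sigma^2}\le\frac{\rho_K^{2m}D^2}{4\sigma^2}.$$

Complete proofs are in Appendix B.

## 3 Comparison of the Proofs

**What is removed?** Table 1 lists the tools behind each route to part (i). The shortest earlier route we know combines joint convexity with the reduction of Liang et al. (2024). Written from the definitions, it needs a convexity theorem for continuous mixtures, the divergence between two Gaussians, and a mixture of the pairwise couplings. Our route computes the mean and the logarithm of one random variable, and uses the pairwise couplings as given.

Table 1: Tools used for the two bounds. A dash means that the cited argument concerns only the divergence.

| Argument | Divergence bound | Passage to mutual information |
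|---|---|---|
| Bobkov et al. (2014) | chain rule twice, Gaussian divergence | – |
| Altschuler & Chewi (2023) | joint convexity, Gaussian divergence | – |
| Liang et al. (2024), for Langevin dynamics | cited from earlier work | coupling with the unconditioned process |
| Anonymous (2026) | joint convexity, Gaussian divergence | convexity again |
| This paper | $\log z\le z-1$, expanding a square | the remainder averages to zero |

**What is kept?** Part (ii) composes $m$ Lipschitz maps. We see nothing to remove from that step and follow Anonymous (2026).

## 4 Conclusion and Limitations

Both information bounds behind multi-step forgetting are instances of one estimate with a linear remainder. Contraction enters only afterwards, to bound a distance.

**Limitations.** The earlier proofs are already short for a reader who takes the calculus of relative entropy as given. Our gain is in prerequisites and in the number of separate arguments, and such a reader will save few lines. The bound (2) is classical, as is the change of measure behind Lemma 1. We claim only their arrangement into a direct proof of the whole theorem.

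## A Related Work

**Reverse transport inequalities.** Optimized over the coupling of $\mu_t$ and $\mu'_t$, the bound (2) is the reverse transport inequality for Gaussian smoothing. Bobkov et al. (2014, Appendix A) prove it by the chain rule, and Lugosi & Neu (2022, Lemma 11) by writing both laws as mixtures over a coupling. Altschuler & Chewi (2023, Lemma 3.6) state the mixture argument as a general convexity principle. At $q=p'$, our computation is the log-sum argument that underlies joint convexity (Cover & Thomas, 2006), carried out directly on the Gaussian density. Leaving $q$ free is what lets it prove (3) as well.

**Change of measure and variational bounds.** Reweighting one of two coupled processes is the standard route to log-Harnack inequalities (Wang, 2010), and Lemma 1 can be read as a linearized Gaussian log-Harnack inequality tested on $p/q$. The same linearization of the logarithm appears in the variational bound of Nguyen et al. (2010). That mutual information can be bounded against any fixed reference law is also classical (Topsøe, 1967). We draw on these ideas but assume none of these results.

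**Forgetting in noisy iterations.** Feldman et al. (2018) and Altschuler & Chewi (2023) use the noise of every step and obtain sharper bounds under a Lipschitz condition on each single step. Liang et al. (2024) bound mutual information along Langevin dynamics by the initial variance, which is the closest precedent for Corollary 1. Theorem 1 assumes only that blocks of steps contract, and its part (i) assumes no contraction.

## B Proofs

### B.1 The likelihood ratio (Lemma 1)

*Proof.* Assume the right side of (1) is finite, since otherwise there is nothing to prove. Let $\varphi$ be the density of $\varepsilon$, so that $p(y)=\mathbb E\varphi(y-\mu)$ and $p'(y)=\mathbb E\varphi(y-\mu')$ are positive and finite. Put $h=\mu+\varepsilon$, $\delta=\mu-\mu'$ and

$$Z=\frac{p(h)}{q(h)}\cdot\frac{\varphi(h-\mu')}{\varphi(h-\mu)}.$$

Given $(\mu,\mu')$, the variable $h$ has density $\varphi(y-\mu)$, which cancels the second denominator. By Tonelli's theorem,

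$$\mathbb EZ=\mathbb E\int\frac{p(y)}{q(y)}\,\varphi(y-\mu')\,dy=\int\frac{p\,p'}{q}.$$

Since $h-\mu=\varepsilon$ and $h-\mu'=\varepsilon+\delta$, the inequality $\log Z\le Z-1$ reads

$$\log\frac{p(h)}{q(h)}\le\frac{\|\delta\|^2+2\langle\delta,\varepsilon\rangle}{2\sigma^2}+Z-1.$$

Take expectations. The left side gives $\mathrm{KL}(p\|q)$ by definition. The right side is integrable, and $\mathbb E\langle\delta,\varepsilon\rangle=0$ by independence. This is (1). □

### B.2 Two choices of the free density (Theorem 1)

*Proof.* (i) For coupled runs, $(\mu_t,\mu'_t)$ is a function of $(h_s,h'_s,\varepsilon_{s+1:t-1})$. It is therefore independent of $\varepsilon_t$, and Lemma 1 applies. The choice $q=p'$ gives (2).

For (3), let $p_x$ be the density of $h_t$ given $X=x$, and choose its marginal density $q=\mathbb E\,p_X$. By definition, $I(X;h_t\mid w)=\mathbb E\,\mathrm{KL}(p_X\|q)$. Let $C$ be the right side of (3) and fix one value $x'$. For every $x$, Lemma 1 gives

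$$\mathrm{KL}(p_x\|q)\le C+\int\frac{p_x\,p_{x'}}{q}-1.$$

Average over $x$. By Tonelli's theorem the integral becomes $\int q\,p_{x'}/q=1$, which leaves (3).

(ii) Fix the noise and take the offsets $c_k=\varepsilon_k$ for $s<k<t$ and $c_t=0$. The same composition of $m$ blocks sends $h_s$ to $\mu_t$ and $h'_s$ to $\mu'_t$, so

$$\|\mu_t-\mu'_t\|\le\rho_K^m\|h_s-h'_s\|.\tag{5}$$

The mean square of (5) is the first bound of (4). Applying that bound to each pair $x,x'$ in (3) gives the second. □

### B.3 A centred reference run (Corollary 1)

*Proof.* Couple the actual run, which starts at $\mu_s+\varepsilon_s$, with the run that starts at $h'_s=\mathbb E\mu_s+\varepsilon_s$. The second run depends only on $\varepsilon_{s:t}$, so its final density $p'$ is unchanged by conditioning on $X$. With $p_x$ and $q$ as above, Lemma 1 and (5) give

$$\mathrm{KL}(p_x\|q)\le\frac{\rho_K^{2m}}{2\sigma^2}\,\mathbb E\big[\|\mu_s-\mathbb E\mu_s\|^2\,\big|\,X=x\big]+\int\frac{p_x\,p'}{q}-1.$$

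Averaging over $x$ removes the remainder as before and proves the first inequality. For the second, an independent copy $\tilde\mu_s$ of $\mu_s$ gives $\mathbb E\|\mu_s-\mathbb E\mu_s\|^2=\tfrac12\mathbb E\|\mu_s-\tilde\mu_s\|^2\le D^2/2$. □
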